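# Sketching Deep ReLU Networks for Constrained Clients: An Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated client that cannot download a large network can be sent a sketch of it. We determine how small that sketch can be for ReLU networks of width $d$ and fixed depth $L\ge3$, with spectral norms at most one, whose layers lie within a fixed Frobenius distance of public reference weights. The client must predict the output on its own input up to a fixed, sufficiently small error. One count sketch per layer achieves this with $O(d)$ numbers. We prove that, for the worst reference, the optimum is
$$\frac{d}{(\log^{(L-2)}d)^{1+o(1)}}$$
bits, where $\log^{(k)}$ is the $k$-fold iterated logarithm. Thus a cost linear in the width can be beaten at every fixed depth, but each further layer replaces the saving by its logarithm. Averaging over $N\le\exp(e^{\sqrt{\log d}})$ clients only changes $d$ to $dN$ inside the logarithm. The upper bound holds for every reference and gives an $o(d)$ bound on the fat-shattering dimension at fixed scale. The results are asymptotic in $d$ and concern prediction, not the convergence of training.

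## 1 Introduction

In federated learning, a server sends a model to many clients and averages what they compute from it on their private data. A client that has just joined has seen none of the earlier updates. Everything it needs to know about them must fit in its download.

**Constrained clients.** Comfetch (Feng, Rabbani et al., 2021) sends such clients a count sketch of each layer, which replaces $d^2$ weights by $cd$ numbers. That paper bounds the resulting prediction error, with a sketch length governed by Frobenius norms. It also proposes sketching both sides of each matrix, which would remove the remaining factor $d$, and it asks for theory explaining why a single sketch works so well.

This leaves a basic question: *how many bits does a client need in order to run a deep network?* The answer need not resemble a count sketch, because the client may decode in any way it likes. It may even return a very noisy answer, since averaging over clients removes variance. Only bias survives, and the bias comes from passing sketching noise through nonlinear layers.

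We answer the question for norm-bounded updates of a public base network, with the depth, the size of the update and the accuracy fixed. Put $\lambda=\log^{(L-2)}(dN)$, where $N\le\exp(e^{\sqrt{\log d}})$ is the number of clients averaged.

**Our contributions.** **(1)** We give a scheme, `Relay`, that uses $O(d\log\lambda/\lambda)$ bits for every base network. Its main step converts a Gaussian observation of a layer's input into an *exactly Gaussian* observation of nearly its output, at the price of one exponential in the noise level. **(2)** For small enough error, we construct a base network on which every scheme needs $\Omega(d/(\lambda\log\lambda))$ bits. So one exponential per layer is unavoidable, and a single count sketch per layer is optimal up to an iterated logarithm in the number of values sent. **(3)** We deduce that the class has fat-shattering dimension $o(d)$ at every fixed scale. To our knowledge, the best previous bound for $L\ge3$ was $\tilde O(d)$.

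## 2 Preliminaries and Problem Setup

### 2.1 Network Architectures

Write $[t]_+=\max(t,0)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We consider
$$f_W(x)=W_L\big[W_{L-1}\cdots[W_1x]_+\cdots\big]_+,\qquad \|x\|\le1,$$
with $W_\ell\in\mathbb R^{d\times d}$ for $\ell<L$ and $W_L\in\mathbb R^{1\times d}$. A *reference* is a tuple $U$ of such matrices with all $\|U_\ell\|\le1$, for example an initialization or a pretrained model. Everyone knows $U$, and we do not charge for storing or applying it. The server's model lies in
$$\mathcal W(U,R)=\{W:\ \|W_\ell\|\le1,\ \|W_\ell-U_\ell\|_F\le R\ \text{ for all }\ell\}.$$
We write $\Delta_\ell=W_\ell-U_\ell$.

### 2.2 Federated Setup

Server and client share unlimited randomness and may also use private randomness. The server knows $W$ and sends $b$ bits. The client knows $x$ and outputs a number $\hat f$. The scheme is an **$(\epsilon,N)$-sketch** if, for every $W\in\mathcal W(U,R)$ and every $\|x\|\le1$,
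$$|\mathbb E\hat f-f_W(x)|\le\epsilon,\qquad \operatorname{Var}\hat f\le N\epsilon^2 .$$
The average of $N$ independent runs then has mean squared error at most $2\epsilon^2$. For $N=1$, each client is accurate on its own.

Lower bounds in this model also apply to gradient reports. The derivative of the squared loss with respect to an output bias reveals $f_W(x)$.

### 2.3 Count Sketch

Let $H_\ell\in\mathbb R^{c\times d}$ be independent count sketch matrices (Charikar et al., 2002). Replace $W_\ell$ by $U_\ell+\Delta_\ell H_\ell^\top H_\ell$. On input $h$, the layer acquires an error with mean zero and second moment at most $2R^2\|h\|^2/c$. Since ReLU is 1-Lipschitz, induction bounds the mean squared output error by $(1+2R^2/c)^L-1$. Hence $c=O(LR^2/\epsilon^2)$ suffices. This baseline sends $O(d)$ numbers when $L,R,\epsilon$ are fixed.

## 3 Related Work

Sketches have been applied to gradients (Rothchild et al., 2020) and to weights (Kasiviswanathan et al., 2017; Feng, Rabbani et al., 2021). Dorfman et al. (2023) compress the downlink for newly arriving clients. Tyurin (2025) proves downlink lower bounds for optimization with random sparsifiers. Our lower bound allows any encoding.

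The closest results are those of Daniely and Granot. They introduced approximate description length, which measures short unbiased encodings of a function, and bounded it for deep networks with smooth activations (2019). For two-layer networks with Lipschitz activations near a reference, they obtained descriptions on finite input sets whose length is polylogarithmic in the width, and they asked about deeper networks (2024). Magen and Shamir (2023) also study the role of the reference.

For our class, spectrally normalized bounds give sample complexity $\tilde O(d)$ (Bartlett et al., 2017; see also Neyshabur et al., 2018). Width-independent compression is known in other settings (Hsu et al., 2021; Wang et al., 2026), notably when the weights themselves have small Frobenius norm. Our lower bound needs a nonzero reference.

Several ingredients of our proofs are borrowed. The upper bound uses:

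- deconvolution kernels (Stefanski and Carroll, 1990; see Dufraiche et al., 2026, for private learning);
- the idea of turning a signed kernel into a reduction between statistical models (Lou et al., 2024);
- channel simulation by shared samples (Harsha et al., 2010; Havasi et al., 2019).

The lower bound uses:

- hypercontractivity for one-way messages (Gavinsky et al., 2007);
- random restrictions to move a base point (Chattopadhyay et al., 2018);
- rounded Hadamard transforms, as in Forrelation (Aaronson, 2010; Girish et al., 2021);
- priors that agree on smooth functions, as in the estimation of nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011).

The new steps are Lemma 1 and Lemma 7. Each is built so that it can be repeated from one layer to the next.

## 4 Relay

Let $\|u\|_*=\|u\|/\sqrt{\dim u}$. Scale the activations by setting $h_0=\sqrt d\,x$ and $h_\ell=[W_\ell h_{\ell-1}]_+$. Then $\|h_\ell\|_*\le1$ and $f_W(x)=W_Lh_{L-1}/\sqrt d$. The letter $\gamma$ always denotes standard Gaussian noise.

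A random vector is a **$(\sigma,e)$-view** of a fixed vector $h$ if it has the law of $\tilde h+\sigma\gamma$, where $\tilde h$ is independent of $\gamma$ and $\mathbb E\|\tilde h-h\|_*^2\le e^2$. The client maintains a view of each layer in which $e$ is small and $\sigma$ is very large. It crosses a nonlinearity by the following lemma, proved in Appendix A.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $0<\delta\le1\le\sigma$, let $\sigma'\ge\exp(C_0\sigma^2/\delta^2)$, and let $\phi:\mathbb R\to\mathbb R$ be 1-Lipschitz. Then there is a Markov kernel which, for every $w\in\mathbb R$, maps $\mathcal N(w,\sigma^2)$ to the law of $X_w+\sigma'\gamma$. Here $X_w$ is independent of $\gamma$ and $\mathbb E(X_w-\phi(w))^2\le C_0\delta^2$.*

Take $\delta=\epsilon/(C_13^L)$ for a large absolute constant $C_1$, and let $r=\lceil R^2/\delta^2\rceil$. Define noise levels backwards by
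$$\sigma_{L-1}=(dN)^{1/8},\qquad \sigma_\ell^2=\frac{\delta^2}{4C_0}\log\sigma_{\ell+1}\quad(1\le\ell\le L-2),$$
and put $s=\sigma_1$. Then $s^2=\Theta(\lambda)$.

### 4.1 Model Transmission and Download

For $\ell<L$, let $Q_\ell\in\mathbb R^{d\times r}$ hold the top right singular vectors of $\Delta_\ell$, and let $P_\ell=\Delta_\ell Q_\ell$. Then
$$\|\Delta_\ell-P_\ell Q_\ell^\top\|\le\delta,\qquad\|P_\ell\|\le2,\qquad\|P_\ell\|_F\le R.$$

The server handles the first nonlinearity itself, which saves one exponential. Fix a $\delta$-net $\mathcal A$ of the unit ball of $\mathbb R^r$. For $a\in\mathcal A$, let $v^a=\sqrt d\,P_1a$, so that $\|v^a\|_*\le2$. Let $\bar v^a$ keep the entries of $v^a$ of magnitude at most $s$. Let $\check v^a$ keep the other entries, rounded towards zero to multiples of $\delta$.

Let $\mathcal T$ consist of $0$ and the points $\pm\delta(1+\delta)^k$ for $k\ge0$, up to the first one exceeding $s$ in magnitude. Write $D_t(u)=[t+u]_+-[t]_+$, applied entrywise. The ideal message has three parts, with all noise independent:

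1. The matrices $\hat P_\ell,\hat Q_\ell,\hat W_L$, obtained by adding $\mathcal N(0,s^2/d)$ noise to each entry of $P_\ell,Q_\ell,W_L$.
2. The vectors $V^{a,t}=D_t(\bar v^a)+s\gamma$, for $a\in\mathcal A$ and $t\in\mathcal T$.
3. The vectors $\check v^a$, for $a\in\mathcal A$.

**Cost complexity.** Scaled to unit noise, parts 1 and 2 form one Gaussian vector. Its mean has squared norm at most
$$K=\frac d{s^2}\big(LR^2+Lr+1+4|\mathcal A||\mathcal T|\big)=\Theta\Big(\frac{d\log s}{s^2}\Big).$$
Lemma 5 delivers this vector in $O(K)$ bits, up to total variation distance $2e^{-K}$.

Each $\check v^a$ has at most $n=\lceil4d/s^2\rceil$ nonzero entries and $\ell_1$ norm at most $ns$. It therefore has at most $\binom dn2^n\binom{n+\lceil ns/\delta\rceil}{n}=e^{O(n\log s)}$ possible values. The total cost is $O(d\log\lambda/\lambda)$ bits.

### 4.2 Client Update

Let $\Pi$ be the projection onto the unit ball of $\mathbb R^r$.

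> **Algorithm 1: `Relay`, client side**
>
> 1. Let $a\in\mathcal A$ be nearest to $\Pi(\hat Q_1^\top x)$, and let $z=U_1h_0+\check v^a$.
> 2. For each $j$, round $z_j$ towards zero to a point $t_j\in\mathcal T$. Set $Y_j=[z_j]_++V_j^{a,t_j}$.
> 3. For $\ell=2,\dots,L-1$, with $\sigma=\sigma_{\ell-1}$:
>    - Draw a fresh $\gamma$. Set $Y_\pm=Y\pm\sigma\gamma$ and $\hat\alpha=\Pi(\hat Q_\ell^\top Y_-/\sqrt d)$.
>    - Draw $\zeta\sim\mathcal N\big(0,\ (4\sigma^2-s^2\|\hat\alpha\|^2)I-2\sigma^2U_\ell U_\ell^\top\big)$.
>    - Set $Z=U_\ell Y_++\sqrt d\,\hat P_\ell\hat\alpha+\zeta$.
>    - Obtain the new $Y$ by applying the kernel of Lemma 1 independently to each entry of $Z$, with $\phi=[\cdot]_+$ and noise levels $2\sigma$ and $\sigma_\ell$.
> 4. Output $\hat W_LY/\sqrt d$, clipped to $[-dN,dN]$.

*Remark.* The client does not try to estimate individual activations. The noise grows at every layer. It is removed only at the end, by averaging over $d$ neurons and $N$ clients.

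## 5 Guarantees

**Assumption 1 (Fixed parameters).** The depth $L\ge3$, the radius $R>0$ and the accuracy $0<\epsilon\le1$ are fixed. The width $d$ is sufficiently large in terms of them.

**Assumption 2 (Number of clients).** $1\le N\le\exp(e^{\sqrt{\log d}})$.

Recall that $\lambda=\log^{(L-2)}(dN)$.

**Theorem 2 (Upper bound).** *Under Assumptions 1–2, for every reference $U$, `Relay` is an $(\epsilon,N)$-sketch with*
$$b\le C(L,R,\epsilon)\,\frac{d\log\lambda}{\lambda}.$$

**Theorem 3 (Lower bound).** *There is $c_L>0$, depending only on $L$, such that the following holds under Assumptions 1–2. If $\epsilon\le c_L\min(1,R)$, then there is a reference $U$ for which every $(\epsilon,N)$-sketch has*
$$b\ge c_L\,\frac{d}{\lambda\log\lambda}.$$
*This holds even if $W$ differs from $U$ in only one column of the first layer.*

For small enough $\epsilon$, the worst-case optimum is therefore $d/\lambda^{1+o(1)}$. At $N=1$, the attainable saving is about $\log d$ for three layers, $\log\log d$ for four, and $\log\log\log d$ for five. Read in the other direction, a saving by a large factor $k$ requires $dN$ to be a tower of $L-2$ exponentials in $k^{1-o(1)}$. In particular, a two-sided sketch of width-independent size cannot preserve predictions on this class.

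A class *$\epsilon$-shatters* points $x_1,\dots,x_n$ if there are thresholds $t_1,\dots,t_n$ such that every sign pattern of $(f(x_j)-t_j)_j$ is attained with margin $\epsilon$. The largest such $n$ is the fat-shattering dimension at scale $\epsilon$.

**Corollary 4.** *Under Assumption 1, for every reference $U$, the class $\{f_W:W\in\mathcal W(U,R)\}$ has fat-shattering dimension $O(d\log^{(L-1)}d/\log^{(L-2)}d)=o(d)$ at scale $\epsilon$.*

The lower bound hides a sign in a high-frequency component of a distribution, rotates the samples, and then hides the rotated values in the same way. One ReLU layer undoes one round of hiding. A short message sees only analytic functions of the hidden values, and each round exponentiates the width of the strip on which these functions are controlled. The proofs are in Appendices B and C.

## 6 Conclusion

For norm-bounded updates of a public ReLU network, at fixed depth and fixed small accuracy, the worst-case download is $d/(\log^{(L-2)}(dN))^{1+o(1)}$ bits. This places a sharp limit on what better decoding and more clients can gain over a single count sketch.

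The result has limitations. The two bounds differ by a factor of order $\log^2\lambda$. The constants are large and the encoder takes exponential time, so `Relay` identifies the limit and is not a practical method. The hard reference is a structured network built from Hadamard matrices, and we make no claim about typical pretrained models. We also do not analyze the convergence of training, or accuracies that shrink with $d$.

# Appendix

## A Gaussian Observations

Below, $C$ denotes absolute constants. Fix a real even function $\psi$ with $\int\psi^2=1$ whose Fourier transform is smooth and supported in $[-\frac12,\frac12]$. Put $\kappa=\psi^2$.

Then $\kappa$ is an even probability density, and $\hat\kappa$ is smooth and supported in $[-1,1]$. It extends to an entire function that decays rapidly in every horizontal strip. By Plancherel's theorem,
$$\int|\kappa(w+i\tau)|\,dw\le e^{|\tau|}.\tag{1}$$

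**Proof of Lemma 1.** Dividing all variables by $\delta$, we may assume $\delta=1$.

*A signed kernel.* Let $\tilde\kappa$ have Fourier transform $\hat\kappa(\theta)e^{\sigma^2\theta^2/2}$. Then $\int\tilde\kappa=1$ and $\tilde\kappa*\mathcal N(0,\sigma^2)=\kappa$. The first seven derivatives of this transform are supported in $[-1,1]$ and bounded by $e^{C\sigma^2}$. Hence
$$\int|\tilde\kappa(u)|(1+|u|)^5\,du\le e^{C\sigma^2}.\tag{2}$$

*A slowly varying density.* Let $p(x)=\frac32(1+|x|)^{-4}$, a density with finite variance, and let $q=p*\mathcal N(0,\sigma'^2)$. We have
$$(1+|u|)^{-4}\le p(x+u)/p(x)\le(1+|u|)^4,$$
and by convolution the same bounds hold for $q$.

Let $\mathbb E_x$ denote expectation under the density proportional to $e^{-g^2/2}p(x-\sigma'g)$. Then $q'(x)/q(x)=-\mathbb E_x[g]/\sigma'$. The ratio bounds give
$$\mathbb E_xe^{g^2/4}\le\frac{\int e^{-g^2/4}(1+\sigma'|g|)^4\,dg}{\int e^{-g^2/2}(1+\sigma'|g|)^{-4}\,dg}\le C\sigma'^8 .$$
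By Jensen's inequality, $|q'|/q\le C\sqrt{\log\sigma'}/\sigma'\le C\sigma'^{-1/2}$. Integrating $q'$ and using the ratio bound for $q$,
$$|q(x+u)-q(x)|\le C\sigma'^{-1/2}(1+|u|)^5\,q(x).\tag{3}$$

*The Markov kernel.* Define
$$k(y,y')=\int\tilde\kappa(u)\,q\big(y'-\phi(y+u)\big)\,du .$$
It integrates to one in $y'$. Since $|\phi(y+u)-\phi(y)|\le|u|$, bounds (2) and (3) give
$$\big|k(y,y')-q(y'-\phi(y))\big|\le C\sigma'^{-1/2}e^{C\sigma^2}\,q(y'-\phi(y)).$$
For large $C_0$, the factor on the right is at most one. So $k\ge0$, and $k$ is a Markov kernel.

If $Y\sim\mathcal N(w,\sigma^2)$, then
$$\mathbb E\,k(Y,y')=\int\kappa(u)\,q(y'-\phi(w+u))\,du.$$
This is the density of $X_w+\sigma'\gamma$, where $X_w=\phi(w+\xi_1)+\xi_2$ with independent $\xi_1\sim\kappa$ and $\xi_2\sim p$. Finally, $\mathbb E(X_w-\phi(w))^2\le\mathbb E\xi_1^2+\mathbb E\xi_2^2\le C$. ∎

**Lemma 5.** *Let $K\ge1$, and suppose the server knows a vector $\mu$ with $\|\mu\|^2\le K$. With $5K+1$ bits it can give the client a sample within total variation distance $2e^{-K}$ of $\mathcal N(\mu,I)$.*

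*Proof.* Let $\varrho$ be the density of $\mathcal N(\mu,I)$ with respect to $\mathcal N(0,I)$. Under $\mathcal N(\mu,I)$ we have $\log\varrho\sim\mathcal N(\|\mu\|^2/2,\|\mu\|^2)$. So $\varrho>e^{2K}$ has probability at most $e^{-K}$.

Share $\lceil e^{3K}\rceil$ standard Gaussian samples. The server accepts each with probability $\min(1,e^{-2K}\varrho)$ and sends the first accepted index, or index 1 if there is none. An accepted sample is within total variation $e^{-K}$ of the target. Each trial succeeds with probability at least $e^{-2K}/2$, so all of them fail with probability at most $\exp(-e^K/2)\le e^{-K}$. ∎

## B Proof of Theorem 2 and Corollary 4

The cost was bounded in Section 4.1. We first analyze the ideal message, without clipping. For large $d$,
$$1\le s\le\dots\le\sigma_{L-2}=O(\sqrt{\log(dN)})=d^{o(1)}.$$

**First layer.** Suppose $|u|\le s$, and let $t\in\mathcal T$ be the rounding of a real number $t'$. We claim that
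$$|D_{t'}(u)-D_t(u)|\le\delta(1+|u|).$$
The map $t\mapsto D_t(u)$ is 1-Lipschitz, and it is constant on $t\ge|u|$ and on $t\le-|u|$. If $|t|\ge|u|$, the two values agree. Otherwise $|t-t'|\le\delta\max(1,|t|)$, which proves the claim.

Given $a$, the vector $Y$ of step 2 equals $\tilde h+s\gamma$, where $\tilde h_j=[z_j]_++D_{t_j}(\bar v^a_j)$. By the claim, $\tilde h$ is within $3\delta$ of $[z+\bar v^a]_+$ in $\|\cdot\|_*$. Rounding the large entries of $v^a$ costs a further $\delta$. Also,
$$\|\Delta_1h_0-v^a\|_*=\|\Delta_1x-P_1a\|\le3\delta+2\|(\hat Q_1-Q_1)^\top x\|.$$
The last norm has second moment at most $s^2r/d=o(1)$. Hence $Y$ is an $(s,8\delta)$-view of $h_1$.

**Later layers.** Suppose $Y$ is a $(\sigma,e)$-view of $h=h_{\ell-1}$, with $\sigma=\sigma_{\ell-1}$ and $e\le1$. It is independent of the noise in $\hat P_\ell$ and $\hat Q_\ell$. We may therefore realize it as $\tilde h+\sigma\gamma$, independently of that noise. Then
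$$Y_\pm=\tilde h+\sqrt2\,\sigma\gamma_\pm,$$
with $\tilde h,\gamma_+,\gamma_-$ independent.

Put $\alpha=Q_\ell^\top h/\sqrt d$, which lies in the unit ball. Before projection, the error of $\hat\alpha$ is
$$\frac{Q_\ell^\top(\tilde h-h)}{\sqrt d}+\frac{\sqrt2\,\sigma Q_\ell^\top\gamma_-}{\sqrt d}+\frac{(\hat Q_\ell-Q_\ell)^\top Y_-}{\sqrt d}.$$
Projection can only reduce it. So
$$(\mathbb E\|\hat\alpha-\alpha\|^2)^{1/2}\le e+Cs\sigma\sqrt{r/d}=e+o(1).$$

Let $\tilde w=U_\ell\tilde h+\sqrt d\,P_\ell\hat\alpha$. Condition on $(\tilde h,Y_-,\hat Q_\ell)$. Then $Z-\tilde w$ is a sum of three independent centered Gaussians. Their covariances are $2\sigma^2U_\ell U_\ell^\top$, $s^2\|\hat\alpha\|^2I$, and the covariance of $\zeta$, which is positive semidefinite because $s\le\sigma$. These add up to $4\sigma^2I$. Thus $Z=\tilde w+2\sigma\gamma$ with $\gamma$ independent of $\tilde w$. Moreover,
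$$\|\tilde w-W_\ell h\|_*\le\|\tilde h-h\|_*+2\|\hat\alpha-\alpha\|+\delta .$$
So $Z$ is a $(2\sigma,3e+2\delta)$-view of $W_\ell h$.

By definition, $\sigma_\ell=\exp(C_0(2\sigma)^2/\delta^2)$. Apply Lemma 1 conditionally on $\tilde w$. The new $Y$ is then a $(\sigma_\ell,3e+C\delta)$-view of $h_\ell$. By induction and the choice of $\delta$, the final $Y$ is a $(\sigma_{L-1},\epsilon/2)$-view of $h_{L-1}$.

**Output.** The estimate $\hat W_LY/\sqrt d$ has bias at most $\epsilon/2$. Its variance is at most
$$\frac{\epsilon^2}4+\frac{\sigma_{L-1}^2+s^2\,\mathbb E\|Y\|_*^2}{d}\le\frac{\epsilon^2}4+C\sqrt{N/d}\le\frac{N\epsilon^2}2 .$$
Clipping at $dN$ does not increase the variance. It moves the mean by at most the second moment divided by $dN$, which is $O(1/d)$.

Finally, replace the ideal message using Lemma 5. This changes the mean and the variance by $O((dN)^2e^{-K})$. That is $o(1)$, because $K\ge d^{1-o(1)}$ and $\log(dN)=d^{o(1)}$. ∎

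**Proof of Corollary 4.** We use the usual reduction from the index problem (Kremer et al., 1999). Suppose $n$ points are $\epsilon$-shattered. Draw a uniform sign pattern, and send an $(\epsilon/4,1)$-sketch of a network that realizes it. The mean squared error is at most $\epsilon^2/8$, so each sign is recovered with probability at least $7/8$. The signs are independent, so Fano's inequality gives $b\ge n(1-H_2(1/8))\ge0.45\,n$. Now apply Theorem 2. ∎

## C Proof of Theorem 3

### C.1 What a short message can see

Write $\odot$ for the entrywise product.

**Lemma 6.** *Let $\mu:\{\pm1\}^m\to\{0,1\}^b$ and $B:\{0,1\}^b\times\{\pm1\}^m\to[-1,1]$. Let $F_0$ be the multilinear polynomial with*
$$F_0(y)=\mathbb E_vB(\mu(v),v\odot y)\quad\text{on }\{\pm1\}^m,$$
*where $v$ is uniform. For $u\in[-\frac12,\frac12]^m$, $z\in\mathbb C^m$ with $\|z\|_\infty\le\frac12$, and $0<\Theta\le1$,*
$$|F_0(u+z)|\le\exp\Big(b\Theta+\sum_j\big[4|z_j|^2-\Theta\big]_+\Big).$$

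*Proof.* We first bound $F_0(\zeta)$ for $\zeta\in\mathbb C^m$ with $\|\zeta\|_\infty\le1$. Let $\pi_a$ be the probability of message $a$. Let $p_a$ be the density of $v$ given $a$, relative to the uniform measure, and let $B_a=B(a,\cdot)$. Then
$$F_0(\zeta)=\sum_a\pi_a\sum_S\hat B_a(S)\hat p_a(S)\zeta^S.$$

Put $t_j=|\zeta_j|^2$ and $t_j'=\min(t_j,\Theta)$. Let $v,v'$ be independent with density $p_a$. By Cauchy–Schwarz and Parseval, the squared modulus of the inner sum is at most
$$\sum_S\hat p_a(S)^2t^S=\mathbb E\prod_j(1+t_jv_jv_j').$$
Each factor satisfies $0\le1\pm t_j\le(1\pm t_j')e^{t_j-t_j'}$. So this expectation is at most
$$e^{\sum_j[t_j-\Theta]_+}\sum_S\hat p_a(S)^2\Theta^{|S|}.$$

The Bonami–Beckner inequality (O'Donnell, 2014, Chapter 9) states that $\sum_S\hat p(S)^2\Theta^{|S|}\le\|p\|_{1+\Theta}^2$. For $p=p_a$, the right side is at most $\pi_a^{-2\Theta}$. By concavity, $\sum_a\pi_a^{1-\Theta}\le2^{b\Theta}$. Therefore
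$$|F_0(\zeta)|\le\exp\Big(b\Theta+\sum_j[|\zeta_j|^2-\Theta]_+\Big).\tag{4}$$

Now take independent variables $X_j$ that equal $2z_j$ with probability $\frac12$ and $\pm1$ with probabilities $(1\pm2u_j)/4$. Multilinearity gives $F_0(u+z)=\mathbb EF_0(X)$. Condition on the coordinates that were set to $\pm1$, on their values, and on $v$ at those coordinates. What remains is a function of the same form on the other coordinates, evaluated at $2z$. Apply (4). ∎

### C.2 The hard distribution

**Hiding one number.** For $u\in[-1,1]$, let $\mathsf P_u$ have density $\kappa(w)(1+u\cos2w)$. It is a probability density because $\hat\kappa(2)=0$. It is symmetric, and its fourth moment is bounded uniformly in $u$. Let
$$\eta(w)=[w+\tfrac12]_+-2[w]_++[w-\tfrac12]_+,\qquad
\phi=\frac{\eta-\int\kappa\eta}{\int\kappa(w)\eta(w)\cos2w\,dw}.$$
The denominator is positive, since $\eta$ is a hat function supported on $[-\frac12,\frac12]$. The function $\phi$ is bounded and Lipschitz, and $\int\phi\,d\mathsf P_u=u$.

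**Parameters.** Let $J=L-2$. Section C.3 will fix constants $\alpha_\ell\in(0,1]$ and powers of two $M_\ell\ge2$, for $1\le\ell\le J$, depending only on $L$. Let $m=n_0$ be a power of two in $(d/8,d/4]$, and let $n_\ell=n_{\ell-1}/M_\ell$. Set
$$\tau_J=12\log(dN),\qquad\tau_{\ell-1}=15\log\tau_\ell,\qquad\beta_\ell=e^{-\tau_\ell/3}.$$
Then $\tau_1=\Theta(\lambda)$, $\beta_J=(dN)^{-4}$ and $\beta_{\ell-1}=\tau_\ell^{-5}$.

Let $k_1=1$. For $\ell\ge2$, let $k_\ell$ be a power of two in $[\tau_\ell^4,2\tau_\ell^4)$. For large $d$ we have $k_1\le\dots\le k_J\le n_J$ and
$$M_\ell k_\ell\beta_{\ell-1}\le1,\qquad\tau_\ell/\sqrt{k_\ell}\le1/k_{\ell-1}\qquad(\ell\ge2).\tag{5}$$

Cut the index set $\{1,\dots,n_\ell\}$ into consecutive *blocks* of length $k_\ell$. Cut it also into $n_J/k_J$ consecutive *families* of equal length. Each family is a union of blocks. At level 1, a family has size $g=O(k_J)$.

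**Rotations.** We define matrices $A_\ell\in\mathbb R^{n_{\ell-1}\times n_\ell}$ with rows of unit norm and $A_\ell^\top A_\ell=M_\ell I$.

For $\ell\ge2$, the matrix $A_\ell$ is block diagonal. Each diagonal block consists of $k_\ell$ columns of a Hadamard matrix of order $M_\ell k_\ell$, divided by $\sqrt{k_\ell}$. It maps vectors supported in a family to vectors supported in a family.

The columns of $A_1$ are distinct characters of $\mathbb F_2^{\log_2m}$, divided by $\sqrt{n_1}$. Let $\nu=\lceil2\log_2\tau_1\rceil$. We choose the characters so that any $2\nu$ or fewer in one family have linearly independent indices over $\mathbb F_2$. This can be done greedily, since each choice excludes at most $m/2+(g+1)^{2\nu}$ indices and $(g+1)^{2\nu}=d^{o(1)}$.

To check the last estimate, use Assumption 2. If $J=1$, then $g=1$ and $\nu=O(\sqrt{\log d})$. If $J\ge2$, then $g=e^{O(\sqrt{\log d})}$ and $\nu=O(\log\log d)$.

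**Sampling.** Given a sign $\omega=\pm1$, draw the coordinates of $w^{J}\in\mathbb R^{n_J}$ independently from $\mathsf P_\omega$. For $\ell=J,\dots,1$, put
$$u^{\ell}=\tfrac12\sin(\alpha_\ell A_\ell w^{\ell})\in\mathbb R^{n_{\ell-1}}.$$
If $\ell\ge2$, draw $w^{\ell-1}_j\sim\mathsf P_{u^\ell_j}$ independently. If $\ell=1$, draw independent signs $y_j$ with means $u^1_j$.

The server receives an independent uniform $v\in\{\pm1\}^m$. The client receives $\xi=v\odot y$.

### C.3 A network that reads the sign

Define $\hat p^{\,0}=y$ and
$$\hat w^\ell=\frac{2}{\alpha_\ell M_\ell}A_\ell^\top\hat p^{\,\ell-1},\qquad\hat p^{\,\ell}=\phi(\hat w^\ell).$$
Let $\Phi$ be the average of the coordinates of $\hat p^{\,J}$.

Put $p^0=y$, $p^\ell=\phi(w^\ell)$ and $t=A_\ell w^\ell$. Then
$$\hat w^\ell-w^\ell=\frac{A_\ell^\top}{M_\ell}\Big[\frac2{\alpha_\ell}(\hat p^{\,\ell-1}-p^{\ell-1})+\frac2{\alpha_\ell}(p^{\ell-1}-u^\ell)+\Big(\frac{\sin\alpha_\ell t}{\alpha_\ell}-t\Big)\Big].$$
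We bound the three terms using the following facts.

- The map $A_\ell^\top/M_\ell$ does not increase $\|\cdot\|_*$, and $\phi$ is Lipschitz.
- Given $w^\ell$, the coordinates of $p^{\ell-1}-u^\ell$ are independent, centered and bounded. Each coordinate of its image under $A_\ell^\top/M_\ell$ therefore has variance at most $C/M_\ell$.
- Given the levels above, the coordinates of $w^\ell$ are independent and symmetric, so $\mathbb Et_j^4\le C$. Also $|\sin x-x|\le x^2/2$.

Hence $e_\ell=(\mathbb E\|\hat w^\ell-w^\ell\|_*^2)^{1/2}$ satisfies
$$e_\ell\le\frac C{\alpha_\ell}\big(e_{\ell-1}+M_\ell^{-1/2}\big)+C\alpha_\ell,\qquad e_0=0 .$$
Choose $\alpha_J,M_J,\alpha_{J-1},M_{J-1},\dots$ in this order so that $\operatorname{Lip}(\phi)\,e_J\le\frac12$. These choices depend only on $L$. Since $\mathbb E_\omega\phi(w^J_j)=\omega$, we obtain
$$\mathbb E_+\Phi-\mathbb E_-\Phi\ge1.\tag{6}$$

We now realize $\Phi$ by a network. Let $\theta=\min(1,R)/3$, and take
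$$x=\frac1{\sqrt2}\begin{pmatrix}\xi/\sqrt m\\1\end{pmatrix},\qquad
W_1=\theta\begin{pmatrix}I&v/\sqrt m\\-I&-v/\sqrt m\\0&1\end{pmatrix}.$$
Let $U_1$ be the same matrix with $v=0$. Both have norm at most $\sqrt5\,\theta\le1$, and $\|W_1-U_1\|_F=\sqrt2\,\theta\le R$. We have $y_j=|v_j+\xi_j|-1$. So, up to the factor $\theta/\sqrt2$, the vector $y/\sqrt m$ is a fixed linear function of the first hidden layer, of norm at most $\sqrt3$.

Up to a common scale, let hidden layer $\ell+1$ hold a constant unit and the vectors
$$[\hat w^\ell+\tfrac12]_+/\sqrt{n_\ell},\qquad[\hat w^\ell]_+/\sqrt{n_\ell},\qquad[\hat w^\ell-\tfrac12]_+/\sqrt{n_\ell}.$$
Then $\hat p^{\,\ell}/\sqrt{n_\ell}$ is a linear function of this layer, of norm at most $C$. The map from $\hat p^{\,\ell-1}/\sqrt{n_{\ell-1}}$ to $\hat w^\ell/\sqrt{n_\ell}$ has norm $2/\alpha_\ell$.

All later weight matrices are therefore independent of $v$, with norms bounded in terms of $L$. Rescale them to norm at most one, pad all layers to width $d$, and include them in $U$. By homogeneity, the resulting network of depth $J+2=L$ satisfies
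$$f_W(x)=\Gamma\,\Phi,\qquad\Gamma\ge c_L'\min(1,R).\tag{7}$$

### C.4 Short messages hide the sign

Take any $F_0$ as in Lemma 6, and assume that
$$b\le\frac{m}{32M_1\nu\tau_1}.\tag{8}$$
For $\ell=1,\dots,J$, define
$$G_\ell(w)=F_{\ell-1}\big(\tfrac12\sin(\alpha_\ell A_\ell w)\big),\qquad F_\ell(u)=\int G_\ell(w)\prod_j\mathsf P_{u_j}(dw_j).$$
Each $F_\ell$ is multilinear and bounded by one on $[-1,1]^{n_\ell}$. Moreover,
$$F_J(\omega\mathbf 1)=\mathbb E_\omega B(\mu(v),\xi).$$

**Lemma 7.** *Let $u\in[-1,1]^{n_\ell}$, and let $S$ be a subset of one family that meets $h$ blocks. Then*
$$|\partial_SF_\ell(u)|\le(\beta_\ell/2)^h.\tag{9}$$
*If $z\in\mathbb C^{n_\ell}$ is supported in one family and $\|z\|_\infty\le1/k_\ell$, then*
$$|F_\ell(u+z)|\le\exp(\beta_\ell\|z\|_1).\tag{10}$$

*Proof.* First we show that (9) implies (10). Expanding at $u$ gives
$$|F_\ell(u+z)|\le\prod_{\text{blocks }I}\Big(1+\frac{\beta_\ell}2\Big(\prod_{j\in I}(1+|z_j|)-1\Big)\Big).$$
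Each block has $\sum_{j\in I}|z_j|\le1$, and $e^x-1\le2x$ on $[0,1]$. This gives (10).

We prove (9) by induction on $\ell$. The case $h=0$ is clear. Applying $\partial_S$ replaces $\mathsf P_{u_j}$ by the signed measure $\kappa(w_j)\cos(2w_j)\,dw_j$ for each $j\in S$. This measure has total variation norm at most one.

Choose $S'\subseteq S$ with one index from each block that $S$ meets. For $j\in S'$, write $\cos2w_j$ as the average of $e^{\pm2iw_j}$, and move the contour to $\operatorname{Im}w_j=\pm\tau_\ell$ respectively. This is allowed because $G_\ell$ is entire and bounded on strips. By (1), each shift contributes a factor $e^{-2\tau_\ell}e^{\tau_\ell}$. Therefore
$$|\partial_SF_\ell(u)|\le e^{-\tau_\ell h}\sup_{w,\iota}|G_\ell(w+i\iota)|,\tag{11}$$
where $w$ is real and $\iota$ has entries $\pm\tau_\ell$ on $S'$ and zero elsewhere.

We have $|\sin(a+ic)-\sin a|\le\sinh|c|$ for real $a,c$. So whenever $\|A_\ell\iota\|_\infty\le1$,
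$$G_\ell(w+i\iota)=F_{\ell-1}(u'+z),\qquad u'\in[-\tfrac12,\tfrac12]^{n_{\ell-1}},\qquad|z_j|\le|(A_\ell\iota)_j|.$$

*Case $\ell=1$.* Here $S'=S$ and $h=|S|\le g$. Put $V=\tau_1^2h/n_1$ and $\Theta=8\nu V$. For large $d$, we have $\Theta\le1$ and $\|A_1\iota\|_\infty\le g\tau_1/\sqrt{n_1}\le\frac12$.

The characters in a family are $2\nu$-wise independent uniform signs. Khintchine's inequality then gives
$$\frac1m\sum_j(A_1\iota)_j^{2\nu}\le(2\nu-1)!!\,V^\nu\le(\nu V)^\nu .$$
Using $[x-\Theta]_+\le\Theta(x/\Theta)^\nu$ for $x\ge0$, we get
$$\sum_j[4|z_j|^2-\Theta]_+\le\Theta m2^{-\nu}.$$
By Lemma 6, (8) and $2^{-\nu}\le\tau_1^{-2}$,
$$\log|G_1(w+i\iota)|\le8\nu M_1\tau_1^2h\Big(\frac bm+2^{-\nu}\Big)\le\frac{\tau_1h}4+8\nu M_1h\le\frac{\tau_1h}2 .$$
So (11) is at most $e^{-\tau_1h/2}\le(\beta_1/2)^h$.

*Case $\ell\ge2$.* Each block contains at most one shifted index. By (5),
$$\|z\|_\infty\le\tau_\ell/\sqrt{k_\ell}\le1/k_{\ell-1}.$$
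The vector $z$ is supported on at most $M_\ell k_\ell h$ coordinates of one family. By (10) at level $\ell-1$ and by (5),
$$|G_\ell(w+i\iota)|\le\exp(\beta_{\ell-1}M_\ell k_\ell h)\le e^h.$$
So (11) is at most $e^{(1-\tau_\ell)h}\le(\beta_\ell/2)^h$. ∎

Change the coordinates of the argument from $-1$ to $1$ one at a time, and apply (9) with $|S|=1$. This gives
$$|F_J(\mathbf1)-F_J(-\mathbf1)|\le n_J\beta_J\le d\,(dN)^{-4}.\tag{12}$$

### C.5 Completing the proof

Suppose an $(\epsilon,N)$-sketch satisfies (8), and that $\epsilon\le\min(1,\Gamma/4)$. By (6), (7) and the bias bound,
$$\mathbb E_+\hat f-\mathbb E_-\hat f\ge\Gamma/2 .$$

On the other hand, $\mathbb E_\pm\hat f^2\le N\epsilon^2+(1+\epsilon)^2\le5N$. Clipping $\hat f$ to $[-dN,dN]$ therefore moves each mean by at most $5/d$. Fix all the randomness of the scheme. The clipped output divided by $dN$ is then a function $B(\mu(v),\xi)$ as in Lemma 6, so (12) applies. Averaging over the randomness,
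$$\mathbb E_+\hat f-\mathbb E_-\hat f\le\frac{10}d+dN\cdot d\,(dN)^{-4}.$$
For large $d$ this is less than $\Gamma/2$, a contradiction.

Hence (8) fails. Since $m>d/8$, $\tau_1=\Theta(\lambda)$ and $\nu=\Theta(\log\lambda)$, we conclude that $b\ge c_Ld/(\lambda\log\lambda)$. ∎

*Remark.* For $L=3$, families are singletons and every entry of $A_1\iota$ has magnitude $\sqrt V$. Taking $\Theta=4V$ in Lemma 6 then removes the factor $\log\lambda$, and gives $b=\Omega(d/\log(dN))$.
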